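# The Optimal Dimension of Disambiguations for Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

The targets that can be learned by boosting a base class $\mathcal B$ with advantage $\gamma$ form a partial concept class $\mathbb H_\gamma(\mathcal B)$. Alon, Hanneke, Holzman and Moran (2021) disambiguated this class by majority votes. Their total class has VC dimension $O(dd^\star\gamma^{-2}\log(2d^\star/\gamma))$, where $d$ and $d^\star$ are the VC dimension and the dual VC dimension of $\mathcal B$. Since $d^\star$ can be exponential in $d$, they asked whether a bound polynomial in $d$ and $1/\gamma$ is possible.

We show that it is not, and that their bound is optimal up to a constant factor, logarithm included. For every fixed $\gamma\in(0,1)$, the worst-case dimension of the best disambiguation is $\Theta(d^2 2^d)$. In terms of all three parameters it is $\Theta(dd^\star\gamma^{-2}\log(d^\star/\gamma))$, whenever $\gamma\le 1/10$ and $\min\{d,d^\star\}\ge C\log(dd^\star/\gamma)$. The same examples show that their conversion of approximate disambiguations into exact ones is optimal.

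The main tool is a transfer theorem, proved by structural Ramsey theory. It yields base classes of small primal and dual dimension on which every disambiguation must behave, somewhere, like a fixed rule for aggregating votes.

## 1 Introduction

A boosting algorithm relies on a promise about the data: however the examples are reweighted, some hypothesis in a base class $\mathcal B\subseteq\{0,1\}^{\mathcal X}$ does noticeably better than a coin toss. Following [AGHM21], call a sample *$\gamma$-realizable* if for every distribution over it some $b\in\mathcal B$ errs with probability at most $(1-\gamma)/2$.

Alon, Hanneke, Holzman and Moran [AHHM21] expressed this promise as a class of *partial* concepts, that is, functions $h:\mathcal X\to\{0,1,\star\}$ where $\star$ means "undefined". The class $\mathbb H_\gamma(\mathcal B)$ consists of those $h$ for which every finite $h$-labeled sample from $h^{-1}(\{0,1\})$ is $\gamma$-realizable. If $\mathsf{VC}(\mathcal B)=d$, then this class has VC dimension $O(d/\gamma^2)$ [CLZ26], so it can be learned from few examples.

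**Disambiguating Boosting.** To describe the same task in classical PAC theory one needs a *disambiguation*: a class of total concepts that realizes every finite sample realized by the partial class. Write $\mathsf{dis}(\mathbb H)$ for the least VC dimension of a disambiguation of $\mathbb H$.

It is shown in [AHHM21, Section 3.2] that the majority votes of $k=O(d^\star/\gamma^2)$ base hypotheses disambiguate $\mathbb H_\gamma(\mathcal B)$, where $d^\star=\mathsf{VC}^\star(\mathcal B)$ is the dual VC dimension. These votes have VC dimension $O(dk\log k)$ [BEHW89], and therefore
$$\mathsf{dis}(\mathbb H_\gamma(\mathcal B))=O\!\left(\frac{d\,d^\star}{\gamma^2}\log\frac{2d^\star}{\gamma}\right).\tag{1}$$
The dual dimension is less than $2^{d+1}$ and can be of that order. Open Question 5 of [AHHM21] asks:

> *Is $\mathsf{dis}(\mathbb H_\gamma(\mathcal B))$ always bounded by a polynomial in $d$ and $1/\gamma$?*

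There is reason to suspect that (1) is wasteful. The dual dimension plays no role in the sample complexity of the task. Moreover, a disambiguation need not consist of votes, or be built from $\mathcal B$ at all. We show that in the worst case this freedom saves only a constant factor.

## 2 Results

Let $D(d,d^\star,\gamma)$ be the maximum of $\mathsf{dis}(\mathbb H_\gamma(\mathcal B))$ over all $\mathcal B$ with $\mathsf{VC}(\mathcal B)\le d$ and $\mathsf{VC}^\star(\mathcal B)\le d^\star$. Let $D(d,\gamma)$ be the maximum with no constraint on the dual dimension. Logarithms are to base 2. The remaining definitions are in Appendix A, and the proofs are in Appendices B–D.

### 2.1 An Exponential Lower Bound

Our first result answers the question in the negative and determines the order of growth in $d$.

**Theorem 1 (Disambiguating Boosting Is Exponentially Costly).** *There is a constant $c>0$ such that for every $d\ge7$ and $\gamma\in(0,1)$,*
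$$D(d,\gamma)\ge c\,d\,s\log s,\qquad\text{where } s=\lceil(1-\gamma)2^{d-4}\rceil .$$
*Together with (1), this gives $D(d,\gamma)=\Theta(d^2 2^d)$ for every fixed $\gamma\in(0,1)$.*

For example, suppose that the weak hypotheses are always 99% accurate. The partial class then has VC dimension $O(d)$, yet every total class representing it may need dimension $\Omega(d^22^d)$.

### 2.2 Majority Votes Are Optimal

Theorem 1 leaves room for improving (1) when the advantage is small. For instance, the costs of the dual dimension and of the advantage might add instead of multiplying. Our main result rules this out.

**Theorem 2 (A Tight Bound in All Parameters).** *There is a constant $C$ such that for all $\gamma\in(0,1/10]$ and all positive integers $d,d^\star$ with $\min\{d,d^\star\}\ge C\log(dd^\star/\gamma)$,*
$$D(d,d^\star,\gamma)=\Theta\!\left(\frac{d\,d^\star}{\gamma^2}\log\frac{d^\star}{\gamma}\right).$$
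*The implied constants are absolute.*

Some restriction on the parameters is unavoidable. Each of the two dimensions of a class is at most exponential in the other. Also, if $d,d^\star$ are fixed and $\gamma\to0$, the $\varepsilon$-approximations of [MWW93] bring the exponent of $1/\gamma$ in (1) below 2.

The base classes in both theorems are finite, but their domains come from Ramsey's theorem for structures and are enormous.

**Open Question 1.** How small can the domain be in Theorem 2? Do $2^{\mathrm{poly}(d,d^\star,1/\gamma)}$ points suffice?

### 2.3 Hypothesis Spaces and Approximate Disambiguations

The set of total hypotheses that a PAC learner for $\mathbb H$ may output is a disambiguation of $\mathbb H$ [AHHM21]. To see this, run the learner on the uniform distribution over a realizable sample $S$ with error parameter below $1/|S|$. Thus Theorems 1 and 2 give lower bounds on the hypothesis space of every learner for $\mathbb H_\gamma(\mathcal B)$ with total outputs, whatever its aggregation method and even if it knows $\mathcal B$.

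The theorems also settle the cost of a compactness principle in [AHHM21, Section 2.4.3]. That principle starts with a total class of dimensions $d,d^\star$ which fits every $\mathbb H$-realizable sample of length $O(d/\gamma^2)$ with error at most $(1-\gamma)/2$. Its proof bounds $\mathsf{dis}(\mathbb H)$ by the right-hand side of (1). The pair $\mathcal B$, $\mathbb H_\gamma(\mathcal B)$ meets the assumption for samples of every length, so Theorem 2 shows that this bound is tight.

An exponential loss remains even when long samples are fitted with no error at all.

**Corollary 3 (Fitting Long Samples Exactly Does Not Help).** *For all sufficiently large $d$ and every integer $2\le q\le2^{d/2}$, there are a partial class $\mathbb H$ and a total class $\mathcal B$ with $\mathsf{VC}(\mathcal B)\le d$ such that $\mathcal B$ realizes every $\mathbb H$-realizable sample of length at most $q$, while $\mathsf{dis}(\mathbb H)=\Omega(d^22^d/q)$.*

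This bound deteriorates as $q$ grows, just as Theorem 1 does when $\gamma\to1$. At the endpoint, $D(d,1)=d$.

**Open Question 2.** Is $\lim_{\gamma\uparrow1}D(d,\gamma)$ bounded by a polynomial in $d$?

### 2.4 From Disambiguations to Aggregation Rules

Both lower bounds begin by reducing arbitrary disambiguations to rules that see only the votes of $K$ base hypotheses.

A *column* is a vector $z\in\{0,1\}^K$, and $|z|$ is its number of ones. Put
$$\mathsf{maj}_\gamma(z)=\begin{cases}1& |z|\ge(1+\gamma)K/2,\\ 0&|z|\le(1-\gamma)K/2,\\ \star&\text{otherwise.}\end{cases}$$
A label $\ell\in\{0,1\}$ is *legal* for $z$ if $\mathsf{maj}_\gamma(z)\in\{\ell,\star\}$. A *table* is a matrix $A\in\{0,1\}^{K\times n}$, with columns $A_1,\dots,A_n$.

**Definition 4 (Rules).** A *rule* $\Phi$ assigns to each table $A$ a vector $\Phi(A)\in\{0,1\}^n$ such that $\Phi(A)_y$ is legal for $A_y$ for all $y$.

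A sequence $(z_1,\ell_1),\dots,(z_k,\ell_k)$ *occurs* under $\Phi$ if there are a table $A$ and indices $y_1,\dots,y_k$, not necessarily distinct, with $A_{y_i}=z_i$ and $\Phi(A)_{y_i}=\ell_i$ for all $i$.

Columns $z_1,\dots,z_m$ *fit* a class $\mathcal C\subseteq\{0,1\}^m$ if all $K$ rows of the matrix they form belong to $\mathcal C$. Finally,
$$\Phi[\mathcal C]=\bigl\{\ell\in\{0,1\}^m:\ (z_i,\ell_i)_{i\le m}\text{ occurs for some }z_1,\dots,z_m\text{ that fit }\mathcal C\bigr\}.$$

Thus $\Phi[\mathcal C]$ is the set of labelings that the rule can produce when its voters are taken from $\mathcal C$.

**Theorem 5 (Transfer).** *Let $\gamma\in(0,1)$, and let $K,n,t\ge1$ and $m\ge2$ be integers. There is a class $\mathcal B$ on a finite domain with*
$$\mathsf{VC}(\mathcal B)\le\max\{t+2,\ \log K+3\},\qquad \mathsf{VC}^\star(\mathcal B)\le\max\{\log(n+1),\ \log m+2\},$$
*and with the following property. For every disambiguation $\bar{\mathbb H}$ of $\mathbb H_\gamma(\mathcal B)$ there is a rule $\Phi$ on $K\times n$ tables such that*
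$$\mathsf{VC}(\bar{\mathbb H})\ge\mathsf{VC}(\Phi[\mathcal C])\quad\text{for every nonempty }\mathcal C\subseteq\{0,1\}^m\text{ with }\mathsf{VC}(\mathcal C)\le t .$$

The order of the quantifiers lets us choose $\mathcal C$ after seeing the rule. Also, the primal bound is a maximum and not a sum. A class of dimension $d$ can therefore accommodate $2^{d-3}$ voters, each ranging over a class of dimension $d-2$. Theorem 1 follows quickly from this.

Theorem 2 needs more work. There we must take $K\approx d^\star/\gamma^2$ and $n<2^{d^\star}$. A table then contains a tiny fraction of all columns, and the label of each column may depend on all the others. The next theorem shows that a rule cannot exploit this.

**Theorem 6 (Every Rule Is as Complex as Majority).** *Let $\gamma\in(0,1/10]$, let $K$ be a power of 4 with $\kappa:=\gamma^2K\ge1600$, and let $u\ge1$ be an integer. Put*
$$m=\frac{uK\log K}{16},\qquad M=\lceil K^2e^{26\kappa}\rceil,\qquad n=2^{27}(Mm)^3 .$$
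*For every rule $\Phi$ on $K\times n$ tables there is a class $\mathcal C\subseteq\{0,1\}^m$ with*
$$\mathsf{VC}(\mathcal C)\le10(u+\log m)\qquad\text{and}\qquad\mathsf{VC}(\Phi[\mathcal C])\ge m/25 .$$

The proof first uses entropy to replace the rule by a function of a single column. It then finds many columns at which this function is sensitive to noise of rate $K^{-1/2}$. Noise this sparse can be drawn from a class of small VC dimension, which will be $\mathcal C$.

## 3 Connections to Earlier Work

**Boosting.** The dimension $\mathsf{VC}(\mathbb H_\gamma(\mathcal B))$ was introduced by Alon, Gonen, Hazan and Moran [AGHM21]. Da Cunha, Larsen and Zou [CLZ26] showed that its worst-case value is $\Theta(d/\gamma^2)$ when $d=\Omega(\log(1/\gamma))$. Since $\mathsf{dis}\ge\mathsf{VC}$, this is a lower bound on $D(d,\gamma)$, and we know of no better one in the literature. The use of the dual dimension to sparsify a vote, which underlies (1), goes back to Moran and Yehudayoff [MY16].

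**Lower Bounds for Disambiguation.** The first partial VC classes with no disambiguation of finite VC dimension came from the Alon–Saks–Seymour problem [AHHM21]. Cheung, Hatami, Hatami and Hosseini [CHHH23] obtained such classes with Littlestone dimension at most 2. Pabbaraju [Pab26] obtained the optimal separation for the underlying graph problem. These classes are not contained in $\mathbb H_\gamma(\mathcal B)$ for any VC class $\mathcal B$, by (1).

The closest work is by Bourneuf, Kiladjian and Thomassé [BKT26]. Using Ramsey theory, they showed that disambiguations of large-margin halfspaces and of the Gap-Hamming class have unbounded VC dimension. The Gap-Hamming class on $N$ bits lies in $\mathbb H_\gamma(\mathcal B)$ for a base class of dimension $\Theta(\log N)$. Their theorem states no rate of growth in $N$, so it does not decide the present question.

Two ideas that we use appear in [BKT26]. One is to glue many copies of a configuration into a Ramsey host while controlling their intersections. The other is to shatter a set around a maximal input labeled 0, as we do in Appendix C. Our host must in addition carry a *total* base class whose primal and dual dimensions are both controlled.

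**Other Tools.** Our Ramsey input is the theorem of Evans, Hubička and Nešetřil [EHN21]. The logarithmic factor comes from the phenomenon, found by Eisenstat and Angluin [EA07], that $k$-fold unions can have dimension $\Omega(dk\log k)$. Our use of sparse random sets in Appendix D follows their idea. Lemma 9 is a deletion argument in the style of Erdős and Hajnal [EH66]. Lemma 13 adapts the conditioning argument of Montanari [Mon08] and of Raghavendra and Tan [RT12].

## A Definitions and Quoted Results

A class, partial or total, *shatters* a set if it realizes every $\{0,1\}$-labeling of that set. Its VC dimension is the largest size of a shattered set. The dual dimension $\mathsf{VC}^\star(\mathcal B)$ is the largest $w$ for which there are $b_1,\dots,b_w\in\mathcal B$ with $\{(b_1(x),\dots,b_w(x)):x\in\mathcal X\}=\{0,1\}^w$. On a finite domain, a disambiguation of $\mathbb H$ contains a total extension of each $h\in\mathbb H$.

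We use the Sauer–Shelah–Perles Lemma in the following form. For $\theta\le1/2$, a class on $w$ points with VC dimension at most $\theta w$ has at most $2^{H_2(\theta)w}$ members, where $H_2$ is the binary entropy. Note that $H_2(1/10)<1/2$ and $H_2(1/25)<1/4$.

Beyond textbook facts, we quote two results.

**Theorem 7 (Csikós, Mustafa and Kupavskii [CMK19]).** *There is a constant $c_0>0$ such that for all $a\ge4$ and $s\ge2$, the unions of $s$ halfspaces in $\mathbb R^a$ have VC dimension at least $c_0\,a\,s\log s$.*

The second result concerns finite structures with relations and partial functions. A function symbol is interpreted as a partial map from tuples of a fixed length to subsets of a fixed size. A *substructure* is a subset closed under the functions, with the induced relations and functions. Suppose two structures intersect in a common substructure, possibly empty. Their *free amalgam* is their union, with no further tuples in any relation or in the domain of any function. A *free amalgamation class* is a class of finite structures closed under isomorphism, substructures and free amalgams.

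**Theorem 8 (Evans, Hubička and Nešetřil [EHN21, Theorem 1.3]).** *Let $G$ and $Y$ be members of a free amalgamation class, each equipped with a linear order, and let $k\ge1$. There is a linearly ordered member $X$ of the class such that, for every $k$-coloring of the ordered copies of $G$ in $X$, some ordered copy of $Y$ in $X$ has all its ordered copies of $G$ in one color.*

Here an ordered copy is the image of an order-preserving isomorphism onto a substructure.

## B Proof of the Transfer Theorem

The domain will be a system of points, lines and planes. Each plane carries a table and contributes its $K$ rows to $\mathcal B$. Each line carries a class $\mathcal C$, and every plane through the line must fit $\mathcal C$ there. Planes meet in at most a line, which keeps both dimensions small. Ramsey's theorem then makes the labeling of a plane depend only on its table.

Fix $\gamma,K,n,t,m$. A *type* is a nonempty class $\mathcal C\subseteq\{0,1\}^m$ with $\mathsf{VC}(\mathcal C)\le t$.

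### B.1 The Model of a Plane

For an integer $J$, let $R=[m2^n]\times[n]\times[J]$, ordered lexicographically. Its elements are *positions*. The set $\{\lambda\}\times\{y\}\times[J]$ is the *cell* $(\lambda,y)$, and $\lambda$ is its *layer*. A *request* consists of a type $\mathcal C$ and cells $(\lambda_1,y_1),\dots,(\lambda_m,y_m)$ with $\lambda_1<\dots<\lambda_m$.

**Lemma 9.** *For some $J$ there is a family $\Omega$ of $m$-tuples of positions, each assigned to one request and having its $i$-th entry in the $i$-th cell of that request, such that:*

*(a) Two tuples share at most one position, and no three tuples meet pairwise in three distinct positions.*

*(b) For every request and all subsets $S_1,\dots,S_m$ of its respective cells with $|S_i|\ge J/2$, some tuple assigned to the request lies in $S_1\times\dots\times S_m$.*

**Proof.** Let $J\to\infty$, and note that the number of requests does not depend on $J$. For each request, draw $2^{m+3}mJ$ tuples independently and uniformly from the product of its cells.

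A fixed product $S_1\times\dots\times S_m$ as in (b) receives at least $8mJ$ of these tuples in expectation. By Chernoff's bound, it receives fewer than $4mJ$ with probability at most $e^{-mJ}$. There are $O(2^{mJ})$ choices of a request and a product. So with probability $1-o(1)$, all of them receive at least $4mJ$ tuples.

There are $O(J)$ tuples in total. Two given tuples share two positions with probability $O(J^{-2})$. Three given tuples meet pairwise in three distinct positions with probability $O(J^{-3})$, because those positions must lie in three different cells. The expected number of pairs and triples violating (a) is thus $O(1)$, and with probability $1-o(1)$ there are fewer than $J$. Deleting one tuple from each gives (a) and preserves (b). ∎

Fix such $J$ and $\Omega$. Every tuple in $\Omega$ is increasing. For a table $A$ and a position $p=(\lambda,y,j)$, write $A_p=A_y$. A *model line of $A$* is a pair $(\mathcal C,\omega)$ such that $\omega\in\Omega$ is assigned to a request of type $\mathcal C$ and the columns $A_{\omega_1},\dots,A_{\omega_m}$ fit $\mathcal C$.

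### B.2 Geometries

Consider a finite set $X$ equipped with

- a set of *lines*, each a pair $(\mathcal C,e)$ of a type and an injection $e:[m]\to X$;
- a set of *planes*, each a pair $(A,\tau)$ of a table and an injection $\tau:R\to X$.

The points of a line or plane are those in the image of its injection. The *lines of the plane* $(A,\tau)$ are the pairs $(\mathcal C,\tau\circ\omega)$, where $(\mathcal C,\omega)$ is a model line of $A$. A *span* of two distinct points is either a line containing both, or a plane that contains both but has no line containing both.

We call $X$ a *geometry* if

- **(G1)** the lines of every plane belong to the set of lines of $X$;
- **(G2)** every two distinct points have at most one span.

For each table $A$, let $G_A$ be the set $R$ with the single plane $(A,\mathrm{id})$ and the model lines of $A$. By Lemma 9(a), it is a geometry.

**Lemma 10.** *In a geometry, suppose that two distinct points $x,x'$ lie in at least two planes. Then their span is a line, and it is a line of every plane containing $x,x'$. Any two such planes have exactly the points of this line in common.*

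**Proof.** Each plane containing $x,x'$ supplies a span, which is either the plane itself or one of its lines. By (G2) these spans coincide, so they all equal one line.

Suppose two of these planes share a point $x''$ off this line. The same argument applies to the pairs $x,x''$ and $x',x''$. In either plane, the three points are then pairwise joined by lines of the plane. These lines are distinct by (G2), since $x''$ is not on the span of $x,x'$. This contradicts Lemma 9(a). ∎

To apply Theorem 8, regard a geometry as a structure with an $m$-ary relation for each type and an $|R|$-ary relation for each table. Add two binary partial functions. The first maps a pair whose span is a line to the point set of that line. The second does the same for pairs whose span is a plane. The substructures are then the subsets containing the span of each of their pairs that has one.

**Lemma 11.** *Geometries form a free amalgamation class.*

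**Proof.** A substructure inherits (G1) and (G2). Its pairs have the same spans as before, so its induced functions are the prescribed ones.

Let $X_1,X_2$ be geometries intersecting in a common substructure $X_0$. Give $X_1\cup X_2$ the lines and planes of both. Then (G1) holds.

A pair with one point in $X_1\setminus X_0$ and one in $X_2\setminus X_0$ has no span. Suppose a pair in $X_1$ has a span coming from $X_2$. Then the pair lies in $X_0$, so this span lies in $X_0$ and is already a span in $X_1$. The same holds with the roles exchanged. Hence (G2) holds, and the functions of the union are the unions of the functions. Thus the free amalgam is a geometry. ∎

**The Host.** For each type $\mathcal C$, build a geometry $Y_{\mathcal C}$ as follows. Start with a single line of type $\mathcal C$, called the *kernel*. For every table $A$ and every model line $(\mathcal C,\omega)$ of $A$ of this type, attach a new copy of $G_A$ by identifying $\omega_i$ with the $i$-th point of the kernel.

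A model line forms a substructure of $G_A$, so $Y_{\mathcal C}$ is an iterated free amalgam and hence a geometry. The orders of the attached copies agree on the kernel, because each $\omega$ is increasing. They therefore extend to a linear order of $Y_{\mathcal C}$. Let $Y$ be the disjoint union of all the $Y_{\mathcal C}$ and all the $G_A$, with an order extending theirs.

List the tables as $A^1,\dots,A^a$ and put $X_0=Y$. Let $X_i$ be given by Theorem 8 for $G_{A^i}$, $X_{i-1}$ and $2^{|R|}$ colors, and let $\mathcal X=X_a$. An ordered copy of $G_A$ determines a unique plane, and every plane of $Y$ arises in this way. Passing successively to copies of $X_{a-1},\dots,X_0$ gives:

> **(R)** For every coloring of the planes of $\mathcal X$ by elements of $\{0,1\}^R$, there is a copy of $Y$ in $\mathcal X$ in which the color of a plane depends only on its table.

### B.3 The Base Class

For each plane $P=(A,\tau)$ of $\mathcal X$ and each $r\in[K]$, define
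$$b_{P,r}(\tau(p))=A_p(r)\quad(p\in R),\qquad b_{P,r}(x)=0\quad\text{for }x\text{ outside }P .$$
Let $\mathcal B$ consist of all these functions.

**Lemma 12.** *The class $\mathcal B$ satisfies the two dimension bounds of Theorem 5.*

**Proof.** Let $S$ be shattered with $|S|\ge3$. Fix distinct $x,x'\in S$, and let $\mathcal P$ be the set of planes containing both. The hypotheses equal to 1 on $x,x'$ come from planes in $\mathcal P$, and they shatter $S'=S\setminus\{x,x'\}$.

Suppose some $x''\in S'$ lies in at most one plane of $\mathcal P$. Then at most $K$ hypotheses equal 1 on $x,x',x''$, so $2^{|S|-3}\le K$.

Otherwise, every point of $S'$ lies in two planes of $\mathcal P$. By Lemma 10, the set $S'$ lies on a line $(\mathcal C,e)$ that is a line of every $P\in\mathcal P$. By the definition of model lines, $b_{P,r}\circ e\in\mathcal C$ for all such $P$ and all $r$. Hence $|S|-2\le t$. This proves the primal bound.

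For the dual bound, suppose $b_{P_1,r_1},\dots,b_{P_w,r_w}$ take all $2^w$ patterns. If the planes $P_i$ are all equal, there is at most one pattern for each column of the table and one for the points outside the plane. So $2^w\le n+1$. If two of the planes differ, the corresponding two hypotheses both equal 1 on at most $m$ points, by Lemma 10. So $2^{w-2}\le m$. ∎

**Proof of Theorem 5.** For a plane $P=(A,\tau)$, define a partial concept by $h_P(\tau(p))=\mathsf{maj}_\gamma(A_p)$, and $h_P=\star$ outside $P$. At each point where $h_P$ is defined, at most a $(1-\gamma)/2$ fraction of $b_{P,1},\dots,b_{P,K}$ disagree with it. By averaging, under any distribution on these points some $b_{P,r}$ has error at most $(1-\gamma)/2$. Thus $h_P\in\mathbb H_\gamma(\mathcal B)$.

Let $\bar{\mathbb H}$ be a disambiguation. Choose an extension $\bar h_P\in\bar{\mathbb H}$ of each $h_P$, and color $P$ by $\bar h_P\circ\tau\in\{0,1\}^R$. By (R), there is a copy of $Y$ in which all planes with table $A$ have one color $\chi_A$. For every position $p$, the label $\chi_A(p)$ is legal for $A_p$.

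Fix a table $A$. In each cell, choose a value that $\chi_A$ takes on at least half of the cell. This assigns a vector in $\{0,1\}^n$ to each of the $m2^n$ layers. Some $m$ layers $\lambda_1<\dots<\lambda_m$ receive the same vector, and we let $\Phi(A)$ be this vector. Its entries are legal, so $\Phi$ is a rule.

Now let $\mathcal C$ be a type, and let $\ell\in\Phi[\mathcal C]$ be witnessed by $A$ and $y_1,\dots,y_m$. Consider the request of type $\mathcal C$ with cells $(\lambda_i,y_i)$, where the $\lambda_i$ are the layers chosen for $A$. The function $\chi_A$ equals $\ell_i$ on at least half of the $i$-th cell. By Lemma 9(b), some tuple $\omega$ assigned to this request has $\chi_A(\omega_i)=\ell_i$ for all $i$.

The columns $A_{\omega_i}=A_{y_i}$ fit $\mathcal C$, so $(\mathcal C,\omega)$ is a model line of $A$. In our copy of $Y$, let $P$ be the plane attached to the kernel of $Y_{\mathcal C}$ for this table and model line. Then $\bar h_P$ restricts to $\ell$ on the kernel. Hence the restriction of $\bar{\mathbb H}$ to this one kernel contains all of $\Phi[\mathcal C]$. ∎

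## C Proofs of the Exponential Lower Bounds

**Proof of Theorem 1.** We may assume $s\ge2$. By Theorem 7, unions of $s$ halfspaces in $\mathbb R^{d-3}$ shatter a set of $m\ge\max\{2,\ c_0(d-3)s\log s\}$ points. Let $\mathcal C\subseteq\{0,1\}^m$ be the restriction of the halfspaces to this set. Then $\mathsf{VC}(\mathcal C)\le d-2$, and $\mathcal C$ contains both constant vectors.

Apply Theorem 5 with this $m$ and with
$$t=d-2,\qquad K=2^{d-3},\qquad n=2^K .$$
The resulting class has $\mathsf{VC}(\mathcal B)\le d$. It suffices to show that $\Phi[\mathcal C]=\{0,1\}^m$ for every rule $\Phi$.

Let $A$ be a table listing each column once, and let $f(z)$ be the label that $\Phi(A)$ gives to $z$. The all-zero column has label 0. Choose $z$ with $f(z)=0$ and $|z|$ as large as possible. Since 0 is legal for $z$, this column has more than $(1-\gamma)K/2$ zeros. Choose $s$ of them, in rows $r_1,\dots,r_s$.

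Any $\ell\in\{0,1\}^m$ is the coordinatewise OR of some $v_1,\dots,v_s\in\mathcal C$. Form the $K\times m$ matrix whose row $r_j$ is $v_j$, and whose every other row $r$ is constantly $z(r)$. Its columns fit $\mathcal C$.

If $\ell_i=0$, the $i$-th column equals $z$ and has label 0. If $\ell_i=1$, it has more ones than $z$ and so has label 1. All these columns appear in $A$, and therefore $\ell\in\Phi[\mathcal C]$. ∎

**Proof of Corollary 3.** Take $\gamma=1-1/q$, let $\mathcal B$ be the class from Theorem 1, and let $\mathbb H=\mathbb H_\gamma(\mathcal B)$. On a realizable sample of length at most $q$, some $b\in\mathcal B$ has empirical error at most $1/(2q)$, and hence makes no mistake. Also $s\ge2^{d-4}/q$ and $\log s\ge d/2-4$, which gives the bound. ∎

## D Proof of the Tight Bound

In Sections D.1–D.3 the parameters are as in Theorem 6, and a rule $\Phi$ is fixed. Note that $K\ge1600/\gamma^2>2^{16}$, so $m\ge uK$.

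Call $f:\{0,1\}^K\to\{0,1\}$ *legal* if $f(z)$ is legal for every $z$. Call a distribution $\nu$ on columns *flat* if $\nu(z)\le M2^{-K}$ for every $z$.

### D.1 From a Rule to a Function of One Column

**Lemma 13.** *There is a legal $f$ such that for every flat $\nu$, if $z_1,\dots,z_m$ are drawn independently from $\nu$, then $(z_i,f(z_i))_{i\le m}$ occurs with probability at least $3/4$.*

**Proof.** Put $N=16Mm$, so that $n=2^{15}N^3$. Draw a uniform table, label its columns by $\Phi$, and list the labeled columns in a uniformly random order as $W_i=(Z_i,L_i)$, $i\in[n]$. This sequence is exchangeable, the $Z_i$ are independent and uniform, and every subsequence occurs. Entropies below are in bits.

*Conditioning.* For $i<n$ we have
$$I(Z_{>i};W_{\le i})=I(Z_{>i};L_{\le i}\mid Z_{\le i})\le i .$$
Since the $Z_k$ are independent, the left side is at least $\sum_{k>i}I(Z_k;W_{\le i})$. The terms of this sum are equal by exchangeability. Hence, for $i\le100N^2$,
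$$I(Z_{i+1};W_{\le i})\le\frac{i}{n-i}\le\frac1{100N}.\tag{2}$$

Let $a_i=H(L_{i+1}\mid Z_{i+1},W_{\le i})\in[0,1]$. This sequence is nonincreasing, by exchangeability and because conditioning reduces entropy. So for some $j\in\{0,N,\dots,(100N-1)N\}$,
$$a_j-a_{j+N}\le\frac1{100N}.\tag{3}$$

Write $\theta=W_{\le j}$. Let $F_\theta(\cdot\mid z)$ be the law of $L_{j+1}$ given $\theta$ and $Z_{j+1}=z$. If this event has probability zero, use a point mass on a legal label. In either case $F_\theta(\cdot\mid z)$ is supported on legal labels. Define $\pi_\theta(z,\ell)=2^{-K}F_\theta(\ell\mid z)$, and let $P_\theta$ be the law of $(W_{j+1},\dots,W_{j+N})$ given $\theta$.

By exchangeability, $\mathbb E[-\log\pi_\theta(W_k)]=K+a_j$ for every $k>j$. The chain rule, (2) and (3) now give
$$\mathbb E_\theta\,\mathrm{KL}(P_\theta\,\|\,\pi_\theta^{N})=N(K+a_j)-\sum_{i=j}^{j+N-1}\bigl(K-I(Z_{i+1};W_{\le i})+a_i\bigr)\le0.02 .$$
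Fix $\theta$ for which the divergence is at most $0.02$, and drop it from the notation. The law $P$ is supported on sequences that occur. Therefore $N$ independent draws from $\pi$ form an occurring sequence with probability at least $2^{-0.02}>0.98$.

*Rejection sampling.* Let $f(z)$ be a label with $F(f(z)\mid z)\ge1/2$. Then $f$ is legal. Given a flat $\nu$, take an infinite sequence of independent draws from $\pi$, and accept each draw $(z,\ell)$ independently with probability
$$\mathbf 1[\ell=f(z)]\cdot\frac{2^K\nu(z)}{2M\,F(f(z)\mid z)}\le1 .$$
Each draw is accepted with overall probability $1/(2M)$. The accepted draws are independent copies of $(z,f(z))$ with $z\sim\nu$.

The number accepted among the first $N$ draws has mean $8m$ and variance at most $8m$. By Chebyshev's inequality it is below $m$ with probability at most $1/6$. Thus, with probability at least $0.98-1/6>3/4$, the first $m$ accepted draws form a subsequence of an occurring sequence, and so they occur. ∎

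### D.2 Sensitivity to Sparse Noise

Fix $f$ from Lemma 13, and put $\varepsilon=K^{-1/2}$. For $T\subseteq[K]$, a *$T$-noise* is a random vector $\xi\in\{0,1\}^K$ that vanishes outside $T$ and has independent $\mathrm{Bernoulli}(\varepsilon)$ entries on $T$. Define
$$g_T(z)=\mathbb E_\xi f(z\oplus\xi),\qquad \Gamma_T=\{z:\ 1/4\le g_T(z)\le3/4\}.$$

**Lemma 14.** *If $|T|\ge K/2$, then $|\Gamma_T|\ge2^K/M$.*

**Proof.** Write $g=g_T$ and $\Gamma=\Gamma_T$, and let $z^r$ denote $z$ with entry $r$ flipped.

*Few large jumps.* Let $\rho$ be the mass function of a $T$-noise. For $r\in T$, put $\psi_r(\xi)=\rho(\xi^r)/\rho(\xi)-1$. Then
$$g(z^r)-g(z)=\mathbb E[f(z\oplus\xi)\psi_r(\xi)].$$
The function $\psi_r$ depends only on the $r$-th entry of $\xi$. It has mean zero and second moment $(1-2\varepsilon)^2/(\varepsilon(1-\varepsilon))\le1/\varepsilon$. In particular the $\psi_r$ are orthogonal, and Bessel's inequality yields
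$$\sum_{r\in T}\bigl(g(z^r)-g(z)\bigr)^2\le\frac{\operatorname{Var}_\xi f(z\oplus\xi)}{\varepsilon}\le\frac1{4\varepsilon}.$$
So for each $z$, at most $1/\varepsilon$ indices $r\in T$ satisfy $|g(z^r)-g(z)|>1/2$.

*Biasing the votes.* For $0\le\beta\le\beta_0:=5\gamma\le1/2$, let $\mu_\beta$ be the product measure whose entries have mean $(1+\beta)/2$ on $T$ and $1/2$ elsewhere.

If $\mu_0(\Gamma)\ge1/3$, we are done. Otherwise one of $\{g<1/4\}$ and $\{g>3/4\}$ has measure at least $1/3$. Complementing both the input and the output of $f$ preserves legality and exchanges these two cases. We may therefore assume that $V=\{g<1/4\}$ has $\mu_0(V)\ge1/3$.

Let $\varphi(\beta)=\mu_\beta(V)$ and $\eta=\max_{0\le\beta\le\beta_0}\mu_\beta(\Gamma)$. Differentiating one coordinate at a time (the Margulis–Russo formula), and discarding the positive terms, gives
$$\varphi'(\beta)\ge-\frac1{1-\beta}\sum_{r\in T}\mu_\beta\{z:\ z(r)=0,\ z\in V,\ z^r\notin V\}.$$
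If $z\in V$ and $z^r\notin V$, then either $g(z^r)-g(z)>1/2$ or $z^r\in\Gamma$. Flipping one entry changes the mass of a column by a factor of at most 3. Hence
$$\varphi'(\beta)\ge-\frac2\varepsilon\,\varphi(\beta)-6K\eta .$$
Multiply by $e^{2\beta/\varepsilon}$ and integrate over $[0,\beta_0]$. Since $2\beta_0/\varepsilon=10\sqrt\kappa\le\kappa/4$, we obtain
$$\tfrac13\le\varphi(0)\le e^{\kappa/4}\bigl(\varphi(\beta_0)+3K\eta\bigr).\tag{4}$$

For $z\sim\mu_{\beta_0}$, the entries of $z\oplus\xi$ are independent. As $\varepsilon\le1/10$,
$$\mathbb E|z\oplus\xi|=\frac K2+\frac{|T|\beta_0(1-2\varepsilon)}2\ge\frac K2+\gamma K .$$
By legality, $f(z\oplus\xi)=0$ requires $|z\oplus\xi|<K/2+\gamma K/2$. By Hoeffding's inequality, this has probability at most $e^{-\kappa/2}$. It follows from the definition of $V$ that $\varphi(\beta_0)\le\frac43e^{-\kappa/2}$. Substituting into (4) gives $\eta\ge e^{-\kappa/4}/(10K)$.

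Finally, the Cauchy–Schwarz inequality gives
$$\mu_\beta(\Gamma)^2\le\mu_0(\Gamma)(1+\beta^2)^{|T|}\le\mu_0(\Gamma)e^{25\kappa}.$$
Therefore $\mu_0(\Gamma)\ge e^{-25.5\kappa}/(100K^2)\ge1/M$. ∎

We also need the sensitivity to be spread over many rows. For $|T|\ge K/2$ and $U\subseteq[K]$, let
$$p(T,U)=\Pr[f(z\oplus\xi)\ne f(z\oplus\xi')].$$
Here $z$ is uniform in $\Gamma_T$, and $\xi,\xi'$ are $T$-noises, independent of $z$, which agree on $U$ and are independent elsewhere.

**Lemma 15.** *There is a distribution $\mathcal T$ on sets of size at least $K/2$ such that $\mathbb E_{T\sim\mathcal T}\,p(T,U)\ge3/16$ for every $U$ with $|U|\le K/4$.*

**Proof.** By the Minimax Theorem, it suffices to find one good $T$ for each distribution on such sets $U$. Take $T=\{r:\Pr[r\in U]\le1/2\}$. Since $\mathbb E|U|\le K/4$, we have $|T|\ge K/2$.

Fix $z\in\Gamma_T$. Expand $\xi\mapsto f(z\oplus\xi)$ in the orthonormal Fourier basis of the $\varepsilon$-biased measure on $\{0,1\}^T$, with coefficients $c_S$. Then
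$$\Pr[f(z\oplus\xi)\ne f(z\oplus\xi')]=\mathbb E\bigl(f(z\oplus\xi)-f(z\oplus\xi')\bigr)^2=2\sum_{S\not\subseteq U}c_S^2 .$$
Every nonempty $S\subseteq T$ satisfies $\Pr_U[S\not\subseteq U]\ge1/2$. So the average over $U$ is at least
$$\sum_{S\ne\emptyset}c_S^2=g_T(z)(1-g_T(z))\ge3/16 .$$
Averaging over $z$ completes the proof. ∎

### D.3 A Class That Produces Many Labelings

**Proof of Theorem 6.** Independently for each $i\in[m]$, draw $T_i\sim\mathcal T$ and then a uniform $z_i\in\Gamma_{T_i}$. Let $v_r=(z_1(r),\dots,z_m(r))$ be the $r$-th row of the resulting matrix.

Put $Q=\varepsilon^{-u}=K^{u/2}$, which is an integer. For each $r\in[K]$ and $a\in[Q]$, draw a vector $\xi_{r,a}\in\{0,1\}^m$. Its $i$-th entry is $\mathrm{Bernoulli}(\varepsilon)$ if $r\in T_i$, and is 0 otherwise. All these entries are independent given the earlier choices. Define
$$\mathcal C=\{v_r\oplus\xi_{r,a}:\ r\in[K],\ a\in[Q]\}.$$

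For $\alpha\in[Q]^K$, consider the matrix whose $r$-th row is $v_r\oplus\xi_{r,\alpha_r}$. Its columns $z^\alpha_1,\dots,z^\alpha_m$ fit $\mathcal C$. Let $\ell^\alpha=(f(z^\alpha_i))_{i\le m}$, and call $\alpha$ *good* if $(z^\alpha_i,\ell^\alpha_i)_{i\le m}$ occurs. A good $\alpha$ satisfies $\ell^\alpha\in\Phi[\mathcal C]$. We establish three properties of this construction.

*(i) Many $\alpha$ are good.* For fixed $\alpha$, the columns $z^\alpha_i$ are independent and identically distributed. Their law is a mixture of uniform distributions on translates of the sets $\Gamma_T$, so it is flat by Lemma 14. By Lemma 13, $\alpha$ is good with probability at least $3/4$. By Markov's inequality, with probability at least $1/2$, at least half of all $\alpha$ are good.

*(ii) Labelings rarely collide.* Suppose $\alpha,\alpha'$ agree exactly on a set $U$ with $|U|\le K/4$. The events $\ell^\alpha_i\ne\ell^{\alpha'}_i$ are independent over $i$, and each has probability $\mathbb E_{T\sim\mathcal T}\,p(T,U)\ge3/16$. Thus $\Pr[\ell^\alpha=\ell^{\alpha'}]\le(13/16)^m$.

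The fraction of pairs $(\alpha,\alpha')$ agreeing in more than $K/4$ places is at most
$$2^KQ^{-K/4}=2^{K-2m}\le2^{-m}.$$
So the expected fraction of pairs with $\ell^\alpha=\ell^{\alpha'}$ is at most $2(13/16)^m$. With probability at least $7/8$, this fraction is at most $16(13/16)^m$.

*(iii) The class $\mathcal C$ has small dimension.* Fix $r$ and a set of $u$ coordinates, and condition on the $T_i$. Each $\xi_{r,a}$ is all ones on this set with probability at most $\varepsilon^u=1/Q$, independently over $a$. The probability that this happens for $m$ or more indices $a$ is at most $\binom QmQ^{-m}\le1/m!$. Since $m\ge uK$, we have $Km^u/m!\le1/8$. So with probability at least $7/8$, it happens for no row and no set of $u$ coordinates.

In that case, if $\{\xi_{r,a}\}_a$ shatters $w\ge u$ coordinates, then $2^{w-u}<m$. Hence this class, and its translate by $v_r$, have VC dimension at most $u+\log m$.

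The class $\mathcal C$ is a union of $K$ such translates. If it shattered $w>10(u+\log m)$ coordinates, the Sauer–Shelah–Perles Lemma would give $2^w\le K2^{w/2}$. Then $w\le2\log K\le2\log m$, a contradiction. Thus $\mathsf{VC}(\mathcal C)\le10(u+\log m)$.

The three failure probabilities sum to at most $3/4$, so we can fix an outcome with all three properties. By (i) and Cauchy–Schwarz, the fraction of colliding pairs is at least $1/(4|\Phi[\mathcal C]|)$. By (ii),
$$|\Phi[\mathcal C]|\ge\frac{(16/13)^m}{64}\ge2^{m/4},$$
where we used $\log(16/13)>0.29$ and $m>2^{16}$. The Sauer–Shelah–Perles Lemma now gives $\mathsf{VC}(\Phi[\mathcal C])\ge m/25$. ∎

### D.4 Choosing the Parameters

**Proof of Theorem 2.** The upper bound is (1). For the lower bound take $C=10^6$, so that $d,d^\star\ge3\cdot10^6$.

Let $K$ be the largest power of 4 with $\kappa=\gamma^2K\le d^\star/300$. Then $\kappa>d^\star/1200\ge1600$. Put $u=\lfloor d/20\rfloor$, and let $m,M,n$ be as in Theorem 6. Since $K\le m\le dK^2\le(dd^\star/\gamma)^4$, we have
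$$\log K\le\log m\le\min\{d,d^\star\}/40 .$$
Consequently,
$$10(u+\log m)\le d-2,\qquad \log n\le30+114\kappa+9\log m\le d^\star-1 .$$

Apply Theorem 5 with $t=d-2$. The resulting class has $\mathsf{VC}(\mathcal B)\le d$ and $\mathsf{VC}^\star(\mathcal B)\le d^\star$. Let $\bar{\mathbb H}$ be any disambiguation of $\mathbb H_\gamma(\mathcal B)$, and let $\Phi$ be the associated rule. Theorem 6 supplies a class $\mathcal C$ of dimension at most $t$ for which
$$\mathsf{VC}(\bar{\mathbb H})\ge\mathsf{VC}(\Phi[\mathcal C])\ge\frac{uK\log K}{400}.$$
Finally, $u\ge d/40$ and $K\ge d^\star/(1200\gamma^2)\ge\sqrt{d^\star/\gamma}$. The right-hand side is therefore $\Omega\bigl(dd^\star\gamma^{-2}\log(d^\star/\gamma)\bigr)$. ∎
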